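# How well can Pandora do without her rule? Quasi-polynomial approximation schemes for three classes of problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandora pays to open boxes that contain independent random prizes. Olszewski and Weber let her utility be a symmetric, nondecreasing, submodular function of everything she finds. They showed that their extension of Weitzman's rule is always optimal only if the problem reduces to Weitzman's. We ask how nearly she can maximize expected utility minus cost in the remaining cases.

For such utilities, given by an oracle, and for finitely supported prizes, we compute a policy that earns at least $1-\varepsilon$ times the optimal net payoff. For fixed $\varepsilon$ this takes quasi-polynomial time in each of three cases:

- utility is a sum of functions of the ranked prizes;
- the prizes take polylogarithmically many values;
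- utility is a concave function of the total prize, and the positive prizes lie within a polynomial ratio of one another.

The guarantee holds however small the net payoff is beside the costs. In the second case, no algorithm making polynomially many oracle calls can guarantee even a constant fraction of the optimum. The main tool is an approximation theorem for monotone search problems whose state changes only a limited number of times.

## 1 Weitzman's problem when every prize counts

### 1.1 The problem

Pandora has $n$ boxes. Box $j$ costs $c_j\ge 0$ to open and holds a prize $X_j\ge0$. The prizes are independent, with known distributions. She opens boxes one at a time, guided by what she has found, and stops when she likes. If she has opened the set $S$, her *net payoff* is

$$u(X_j: j\in S)-\sum_{j\in S}c_j .$$

Let $\mathrm{OPT}$ be the greatest expected net payoff of any policy.

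Weitzman [16] solved the case $u=\max$ by giving each box a reservation value. Olszewski and Weber [10] pointed out that many searchers benefit from more than their best find, as a student does from the courses she samples. They proposed a generalized Pandora rule and determined its reach. Under Assumption 1 below, it is optimal for all costs and distributions only if $u$ is a function of the best prize plus an additive term. Even "twice the best prize plus the second best" falls outside this form.

**Question 1.** When Pandora's rule fails, can one still compute a policy whose expected net payoff is nearly $\mathrm{OPT}$?

The difficulty is that $\mathrm{OPT}$ may be a tiny difference between two large numbers. A policy that loses one per cent of the utility may lose the whole net payoff.

### 1.2 Assumptions

We use the two assumptions of [10]. A *history* $h$ is a finite multiset of prizes.

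**Assumption 1.** The utility $u$ is defined on all histories, ignores zero prizes, and has $u(\varnothing)=0$. As a function of the prizes it is symmetric, continuous, nondecreasing and submodular.

Submodularity means that raising one prize adds weakly less when another prize is greater.

**Assumption 2.** The utility added by a new prize $x$ is unchanged when a prize that is already at least $x$ is raised.

Write $x_{(1)}\ge x_{(2)}\ge\cdots$ for the ranked prizes. Lemma 2 of the published version of [10] says that, under both assumptions,

$$u(h)=\sum_k f_k(x_{(k)}), \tag{1}$$

where $f_k(0)=0$, and both $f_k$ and $f_k-f_{k+1}$ are nondecreasing. Here $f_k(x)$ is the utility of $k$ copies of $x$ minus that of $k-1$ copies. Every weighted sum of the ranked prizes with nonincreasing, nonnegative weights is an example.

Throughout, the distributions have finite supports and all data are rational. Let $\mathcal X$ be the set of possible prizes and $N$ the length of the input. An oracle returns $u(h)$ for any history of prizes from $\mathcal X$, as a rational of length polynomial in $N$ and $|h|$. Policies may randomize. A policy is *$\varepsilon$-optimal* if its expected net payoff is at least $(1-\varepsilon)\mathrm{OPT}$.

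### 1.3 Results

**Theorem 1.** *Under Assumptions 1 and 2, an $\varepsilon$-optimal policy can be computed in time $2^{\operatorname{poly}(\log N,\,1/\varepsilon)}$.*

**Theorem 2.** *Under Assumption 1, if $|\mathcal X|\le m$, an $\varepsilon$-optimal policy can be computed in time $2^{\operatorname{poly}(m,\,\log N,\,1/\varepsilon)}$.*

**Theorem 3.** *Let $\kappa$ be the ratio of the greatest to the least positive prize. In time $2^{\operatorname{poly}(\log\kappa,\,\log N,\,1/\varepsilon)}$ one can compute:*

*(a) an $\varepsilon$-optimal policy, if $u(h)=\psi(\sum_{x\in h}x)$ with $\psi$ continuous, concave and nondecreasing, and $\psi(0)=0$;*

*(b) for any $u$ satisfying Assumption 1, a policy earning at least $1-\varepsilon$ times the optimum of the problem in which every prize is multiplied by $1-\varepsilon$.*

Olszewski and Weber solved the problem in part (a) for prizes in $\{0,1\}$. The next result shows that Theorem 2 cannot be made polynomial.

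**Theorem 4.** *For every $\alpha>0$ there is $c>0$ with the following property. Suppose a randomized algorithm guarantees $\alpha\,\mathrm{OPT}$ whenever Assumption 1 holds and $|\mathcal X|\le(\log_2 n)^2$. Then it makes at least $n^{c\log\log n}$ oracle calls on some problems with $n$ arbitrarily large and $N$ polynomial in $n$. Without the restriction on $|\mathcal X|$, the bound is $n^{c\log n}$.*

### 1.4 Earlier work

Kleinberg, Waggoner and Weyl [6] and Singla [13] extended Weitzman's solution to the sum of the best $k$ prizes, and to matroids. Choi [3] shows that gross substitutes is necessary for any uniformly optimal index rule. Without symmetry, the net payoff from a submodular utility is hard to approximate within a polynomial factor [13]. Guarantees in that generality take the form of roughly $1-1/e$ times the optimal policy's utility, minus its whole cost [14]. That quantity can be negative. We know of no earlier approximation scheme for net payoff in the classes above.

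The closest methods are the block policies of Bhalgat, Goel and Khanna [2], developed by Fu, Li and Xu [4] and by Segev and Singla [11]. The scheme of [4] applies to dynamic programs with a constant number of states. These methods enumerate a description of an entire decision tree, so their cost is doubly exponential in its depth. Our trees have polylogarithmic depth. Theorem 5 has a cost that is only exponential in a polynomial of the depth.

Section 2 proves that theorem, and Section 3 gives a condition under which it applies to search. Section 4 deduces Theorems 1–3. Section 5 proves Theorem 4.

## 2 A digression on box games

In a *box game*, box $j$ holds an independent outcome $\omega_j$ from a finite set $\Omega$. The initial state is $z_0$. Opening box $j$ in state $z$ earns $r_j(z)\ge0$ and moves the state to $z\oplus\omega_j$. Each box can be opened once, and the player may stop at will.

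Let $V(z,U)$ be the optimal expected reward from state $z$ when the boxes in $U$ are available. Let $a_j(z)=P(z\oplus\omega_j\ne z)$. We impose three conditions.

- **(G1)** Along any sequence of outcomes the state changes at most $L$ times, and no $r_j$ or $a_j$ increases.
- **(G2)** $V(z,U)\le1$ for all $z$ and $U$.
- **(G3)** $\Omega$ is partitioned into $d$ ordered chains. For all $z$ and $U$, the map $\omega\mapsto V(z\oplus\omega,U)$ is monotone on each chain.

**Theorem 5.** *Under (G1)–(G3), a policy earning at least $V(z_0,[n])-\varepsilon$ can be computed in time $2^{\operatorname{poly}(L,\,d,\,\log(n|\Omega|),\,1/\varepsilon)}$, multiplied by a polynomial in the time needed to evaluate the data. If (G2) fails, the algorithm still returns, in that time, a policy and its exact expected reward.*

The obstacle is the $2^n$ possible sets $U$. We show that the future sees a set of small boxes only through a family of linear tests. A small sample of the set predicts all these tests at once, so only a few moves need be tried at each position.

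### 2.1 Blocks

Give box $j$ the *weight* $w_j(z)=r_j(z)+a_j(z)$. For a vector $g$, write $g(A)=\sum_{j\in A}g_j$. Weights refer to the current state unless another is named.

To *play the block* $A$ is to open its boxes in index order until the state changes, and then discard any that remain. For a function $\phi$ from states to $[0,1]$, let $Q(z,A;\phi)$ be the expected reward from the block plus the expected value of $\phi$ at the resulting state. Put

$$g^\phi_j=r_j(z)+E[\phi(z\oplus\omega_j)-\phi(z)],$$

so that $|g_j^\phi|\le w_j$. Then $Q=\phi(z)+\sum_{j\in A}p_jg_j^\phi$, where $p_j\ge1-w(A)$ is the probability that $j$ is opened. Hence

$$|Q(z,A;\phi)-\phi(z)-g^\phi(A)|\le w(A)^2. \tag{2}$$

The same bound holds for any other order of opening.

**Lemma 1.**

*(a) $V(z,U\setminus A)\ge V(z,U)-w(A)$.*

*(b) If each block played by a policy is a singleton or has weight at most $1/2$, the expected total weight of its blocks is at most $2(L+1)$.*

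*(c) Let $0<\eta\le1/4$ and $V(z,U)>\eta$. There is a block $A\subseteq U$ with $w(A)\ge\eta^2$, which is a singleton or has $w(A)\le\eta$, such that*

$$V(z,U)\le Q\big(z,A;V(\cdot,U\setminus A)\big)+3\eta\,w(A).$$

*Proof.* (a) It is enough to remove one box $j$. Follow an optimal policy for $U$. When it asks for $j$, draw a fictitious outcome, and stop if that outcome would change the state. By (G1) and (G2), this loses at most $r_j(z)+a_j(z)$.

(b) The expected weight of the boxes actually opened equals the expected reward plus the expected number of changes. This is at most $1+L$. Each box in a block is opened with probability at least $1/2$.

(c) List the boxes that an optimal Markov policy opens while the state stays at $z$. Let $A_0$ be the longest initial segment of weight at most $\eta$.

If $w(A_0)\ge\eta^2$, take $A=A_0$. A change occurs in $A$ with probability at most $w(A)$. By (a), discarding the remainder then loses at most $w(A)$. By (2), reordering the block loses at most $2w(A)^2$. The total loss is at most $3\eta w(A)$.

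Otherwise $V(z,U\setminus A_0)\ge V(z,U)-\eta^2>0$. So the list has a next box $j$, and $w_j>\eta-\eta^2\ge\eta/2$. Take $A=\{j\}$. The loss is at most $\eta^2\le2\eta w_j$. ∎

### 2.2 Tests

Fix a state $z$. At most $(|\Omega|+1)^L$ states are reachable from it, counting $z$ itself. For a reachable $y$ and a final segment $I$ of a chain, put

$$f_j^{y,I}=P(\omega_j\in I,\ y\oplus\omega_j\ne y),\qquad \mathcal G(y)=\operatorname{conv}\{r(y)\pm2d\,f^{y,I}: I\}.$$

At state $y$ we have

$$g^\phi\in\mathcal G(y)\quad\text{whenever }\phi=V(\cdot,U). \tag{3}$$

To see this, consider the function $\omega\mapsto\phi(y\oplus\omega)-\phi(y)$. By (G2) and (G3), it is a combination of indicators of final segments, with absolute coefficients summing to at most $2d$. It also vanishes when the state does not change.

Let $\mathcal G$ be the convex hull of $0$ and all vectors $g-\lambda w(y)$ with $y$ reachable, $g\in\mathcal G(y)$ and $0\le\lambda\le2d$. It has at most $\nu=5(|\Omega|+1)^{L+1}$ vertices. By (G1), its members satisfy $|g_j|\le4d\,w_j(z)$. Define

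$$\mathcal C_0=\{0\},\qquad \mathcal C_{k+1}=\operatorname{conv}\{g\vee C: g\in\mathcal G,\ C\in\mathcal C_k\},$$

where $\vee$ is the coordinatewise maximum. These sets increase with $k$, and their members satisfy $0\le C_j\le2d\,w_j(z)$.

One can think of $C_j$ as the value of a $k$-stage stopping problem for box $j$ alone. At each stage the box is either cashed for its reward less a charge, or kept. Charges play a similar separating role in Weber's proof of the Gittins index theorem [15].

For an integer $H$, define the seminorm

$$\|v\|=\max_{g\in\mathcal G}|g\cdot v|+\max_{C\in\mathcal C_H}|C\cdot v|.$$

Since $2d\,w(y)$ is a difference of two members of $\mathcal G$,

$$|w(y)\cdot v|\le\|v\|\le6d\sum_jw_j(z)|v_j|. \tag{4}$$

The next bound grows only linearly in $H$, although $\mathcal C_H$ nests $H$ maximizations and averages.

**Lemma 2.** *Let $v_1,\dots,v_M$ be independent random vectors, each a nonnegative multiple of a coordinate vector. With $\Gamma=\lceil16d(H+1)\sqrt{2\ln\nu}\,\rceil$,*

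$$E\Big\|\sum_s(v_s-Ev_s)\Big\|\le\Gamma\Big(\sum_sE\,(w(z)\cdot v_s)^2\Big)^{1/2}.$$

*Proof.* Let $\xi_s$ be independent uniform signs. We use two standard facts [12, Lemmas 26.8 and 26.9]. First, for a set of $\nu$ vectors $t$, the quantity $E\max_t\sum_s\xi_st_s$ is at most $\sqrt{2\ln\nu}$ times their greatest Euclidean length. Second, for any bounded set of vectors, applying a 1-Lipschitz function to every coordinate does not increase that quantity.

By symmetrization, the left side of the lemma is at most $2E\|\sum_s\xi_sv_s\|$. Fix the $v_s$, and write $R(F)=E\max_{f\in F}\sum_s\xi_s\,f\cdot v_s$. The first fact gives

$$R(\mathcal G)\le4d\sqrt{2\ln\nu}\,\Big(\sum_s(w(z)\cdot v_s)^2\Big)^{1/2}.$$

Taking a convex hull does not alter $R$. Moreover,

$$(g\vee C)\cdot v_s=\tfrac12(g+C)\cdot v_s+\tfrac12|(g-C)\cdot v_s|.$$

By the second fact and the symmetry of the signs, each term contributes at most $\frac12[R(\mathcal G)+R(\mathcal C_k)]$. (This is the usual estimate for maxima of function classes [9].) Thus $R(\mathcal C_H)\le HR(\mathcal G)$.

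Both sets contain $0$, so inserting absolute values costs at most a factor of two. Average over the $v_s$ and use Jensen's inequality. ∎

### 2.3 An exchange argument

Given $0<\gamma<1$, set

$$\eta=\frac{\gamma}{50(L+1)},\qquad H=\Big\lceil\frac{8(L+1)}{\gamma\eta^2}\Big\rceil,\qquad \rho=\frac{\gamma}{4H},\qquad \sigma=\frac{\rho}{\Gamma}.$$

Notice that $\sigma\le\rho\le\eta^2$.

**Lemma 3.** *If $\sum_{j\in U\triangle U'}w_j(z)^2\le\sigma^2$, then for every $y$ reachable from $z$,*

$$V(y,U)-V(y,U')\le\|1_U-1_{U'}\|+\gamma .$$

*Proof.* Starting from $(y,U)$, repeatedly play the block supplied by Lemma 1(c). Stop after $k$ rounds, or sooner if the remaining value is at most $\eta$. Let $e_k(y,U)$ be the expected remaining value, plus $8\eta$ times the expected total weight played. Put

$$D_k(U,U')=\max_{C\in\mathcal C_k}[C(U)-C(U')]\ge0.$$

We prove by induction on $k\le H$, for all $y,U,U'$ as in the statement, that

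$$V(y,U)-V(y,U')\le D_k(U,U')+k\rho+e_k(y,U). \tag{5}$$

If $k=0$ or $V(y,U)\le\eta$, then $e_k=V(y,U)$ and (5) holds. Otherwise let $A$ be the first block.

If $w(A)>\eta$, then $A$ is a single box, too heavy to lie in $U\triangle U'$. Play it in both problems and apply the induction hypothesis.

Now suppose $w(A)\le\eta$. Put $P=U\setminus U'$ and $P'=U'\setminus U$. We seek a replacement for $A\cap P$ inside $P'$. For $b\in[0,1]^{P'}$ define

$$\Phi(b)=\max_{g\in\mathcal G(y),\,C\in\mathcal C_{k-1}}\big[g(A\cap P)-g\cdot b+C(P\setminus A)-C\cdot(1_{P'}-b)\big].$$

Fix $g$ and $C$, and minimize the bracket subject to $w(y)\cdot b\le w(A\cap P)$. This is a linear program. Because $g_j-C_j\le2d\,w_j(y)$, the constraint has an optimal multiplier $\lambda\in[0,2d]$. With $g'=g-\lambda w(y)\in\mathcal G$, duality gives the minimum as

$$g'(A\cap P)+C(P\setminus A)-(g'\vee C)(P')\ \le\ (g'\vee C)(P)-(g'\vee C)(P')\ \le\ D_k(U,U').$$

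The bracket is affine in $b$ and linear in $(g,C)$. By the minimax theorem, some feasible $b$ therefore has $\Phi(b)\le D_k(U,U')$.

Round the coordinates of $b$ independently. By Lemma 2, there is $B\subseteq P'$ with $\|1_B-b\|\le\Gamma\sigma=\rho$. Let $A'=(A\setminus P)\cup B\subseteq U'$. Then $w(A')\le w(A)+\rho\le2w(A)$, and

$$\max_{g\in\mathcal G(y)}[g(A)-g(A')]+D_{k-1}(U\setminus A,U'\setminus A')=\Phi(1_B)\le D_k(U,U')+\rho. \tag{6}$$

Take $\phi=V(\cdot,U'\setminus A')$. By (2),

$$V(y,U')\ge Q(y,A';\phi)\ge Q(y,A;\phi)-[g^\phi(A)-g^\phi(A')]-5w(A)^2 .$$

Let $y'$ be the random state after playing $A$. Subtracting this inequality from that of Lemma 1(c) gives

$$V(y,U)-V(y,U')\le g^\phi(A)-g^\phi(A')+8\eta w(A)+E\big[V(y',U\setminus A)-V(y',U'\setminus A')\big].$$

The symmetric difference has not grown, so the induction hypothesis applies to the last term. Together with (3) and (6), this proves (5).

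Finally, each round has weight at least $\eta^2$. Lemma 1(b) and Markov's inequality give

$$e_H\le16\eta(L+1)+\eta+\frac{2(L+1)}{\eta^2H}\le\frac{3\gamma}4 .$$

Since $H\rho=\gamma/4$, the lemma follows. ∎

### 2.4 A short list of moves

The following lemma is proved in the Appendix.

**Lemma 4.** *In time $2^{\operatorname{poly}(L,d,\log(n|\Omega|),1/\gamma)}$, up to the factor allowed in Theorem 5, one can construct a family $\mathcal A(z,U)$ of subsets of $U$ with the following properties. It contains $\varnothing$ and all singletons. For each $A\subseteq U$ with $w(A)\le1$, it contains an $A'$ with*

$$\|1_A-1_{A'}\|\le\gamma,\qquad \sum_{j\in A\triangle A'}w_j(z)^2\le\sigma^2 .$$

*Proof of Theorem 5.* We may assume $\varepsilon<1$. Put $\eta_1=\varepsilon/(90(L+1))$ and $\gamma=\eta_1^3$.

Suppose $V(z,U)>\eta_1$, and take $A$ from Lemma 1(c) with parameter $\eta_1$. If $A$ is a singleton, put $A'=A$. Otherwise take $A'$ from Lemma 4.

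In the second case $\gamma\le\eta_1w(A)$, so (4) gives $w(A)/2\le w(A')\le2w(A)$. For $\phi=V(\cdot,U\setminus A)$, equations (2) and (3) give

$$Q(z,A;\phi)\le Q(z,A';\phi)+\gamma+5w(A)^2.$$

Lemma 3 gives $\phi\le V(\cdot,U\setminus A')+2\gamma$ on reachable states. In either case, then, $w(A')\ge\eta_1^2/2$ and

$$V(z,U)\le Q\big(z,A';V(\cdot,U\setminus A')\big)+22\eta_1w(A').$$

Play such blocks until the remaining value is at most $\eta_1$, or until $H_1=\lceil8(L+1)/(\varepsilon\eta_1^2)\rceil$ rounds have passed. Summing the last inequality and using Lemma 1(b), the expected loss is at most

$$44\eta_1(L+1)+\eta_1+\frac{4(L+1)}{\eta_1^2H_1}\le\varepsilon .$$

The algorithm finds, by backward induction, the best policy that plays at most $H_1$ blocks from the families $\mathcal A(z,U)$. The search tree has depth $H_1$ and branching at most $|\mathcal A|(|\Omega|+1)$, which gives the running time. Neither this computation nor the construction in Lemma 4 uses (G2). ∎

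## 3 A sufficient condition for near optimality

For $t>0$, let $h(t)$ be the number of prizes in $h$ that are at least $t$. Write $h\preceq h'$ if $h(t)\le h'(t)$ for every $t>0$.

In a *reward problem*, opening box $j$ after history $h$ earns $r_j(h)\ge0$, and there are no costs. We require $r_j(h)\ge r_j(h')$ whenever $h\preceq h'$.

To *simulate* a box is to draw an independent copy of its prize and pass that to the policy, leaving the box closed. The prizes seen by the policy have the same law as before. The true history is contained in the history the policy sees.

**Lemma 5.** *Under Assumption 1, let $\Delta_j(h)=Eu(h+X_j)-u(h)-c_j$, where $h+X_j$ is $h$ with $X_j$ added. The rewards $\Delta_j^+$ define a reward problem with optimum $\mathrm{OPT}$. Any policy for rewards $r_j\le\Delta_j^+$ yields a policy for Pandora whose expected net payoff is at least its expected reward.*

*Proof.* Submodularity makes $\Delta_j$ nonincreasing. By independence, the expected net payoff of any policy is the expected sum of the $\Delta_j(h)$ over its openings. So the reward problem has optimum at least $\mathrm{OPT}$.

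Conversely, run a policy for the reward problem. When it requests $j$ after seeing $h$, open the box if $\Delta_j(h)>0$, and simulate it otherwise. Each request adds at least $\Delta_j(h)^+$ to the expected net payoff. ∎

Fix $\delta\le1/20$, with $1/\delta$ an integer.

**Definition 1.** A reward problem is *$(m,K_0)$-graded* if $\mathcal X$ is partitioned into $m$ *grades* with the following property. We have $r_j(h)\ge r_j(h')$ whenever, in each grade, at least one of these holds:

(a) the prizes of $h$ are among those of $h'$, counting multiplicity;

(b) $h'$ has more than $K_0$ prizes, and at least $1+\delta$ times as many as $h$.

**Theorem 6.** *Consider an $(m,K_0)$-graded reward problem with polynomial-time computable rewards and optimum $v^*$. In time $2^{\operatorname{poly}(m,K_0,\log N,1/\delta)}$ one can compute a number $W\ge(1-9\delta)v^*$ and a policy that earns at least $W$.*

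*Proof.* Let $r^*=\max_jr_j(\varnothing)$, which we may assume is positive. Then $r^*\le v^*\le nr^*$, and no run earns more than $nr^*$.

*The box game.* We count prizes by sampling at geometrically decreasing rates, as in [5]. Give each prize an independent *level* in $\{0,\dots,\ell^*\}$, where $\ell^*=\lceil\log_2n\rceil$ and $P(\text{level}\ge\ell)=2^{-\ell}$. An outcome is a prize together with its level. Let $K>K_0$ be a multiple of $1/\delta$, to be chosen below.

For each grade $i$, the state stores the first $K$ prizes of that grade. It also stores the number $M_{i\ell}$ of prizes of that grade with level at least $\ell$, capped at $K$. Put

$$\hat n_i=\max\Big\{M_{i0},\ \max_{\ell\ge1}2^\ell(M_{i\ell}-\delta K)\Big\}.$$

Let $\hat h$ consist of the stored prizes and, for each $i$, a further $\hat n_i-M_{i0}$ copies of the least prize in grade $i$. The reward for box $j$ is $r_j(\hat h)$.

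The state changes only when a counter increases, so we may take $L=mK(\ell^*+1)$. As play proceeds, $\hat h$ increases and the set of outcomes that change the state shrinks. This proves (G1).

For (G3), use one chain for each grade and level, ordered by prize. Moving up a chain can only raise one stored prize. It leaves the future of the counters unchanged, and so weakly lowers $V$.

*Concentration.* Independently *mark* each requested box with probability $1-6\delta$. Within a grade, the successive levels and marks are independent and identically distributed, whatever the policy. Choose $K=K_0+O(\delta^{-2}\log(nm/\delta))$ large enough. Chernoff's bound then makes the following true with probability at least $1-\delta/n$. For every grade and every $k\le n$, among the first $k$ prizes of that grade in the run:

1. the number with level at least $\ell$ is within $\delta K$ of $2^{-\ell}k$, whenever $2^{-\ell}k\le K$;
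2. the number marked is at most $(1-5\delta)\max(k,K)$.

*From the reward problem to the game.* Start from the empty state and follow an optimal policy for the reward problem. Under statement 1, no $\hat n_i$ exceeds the true count $k$. (When $2^{-\ell}k>K$, use $M_{i\ell}\le K$.) Hence $\hat h\preceq h$, and

$$V(z_0,[n])\ge v^*-\delta r^*\ge(1-\delta)v^*.$$

*From the game to the reward problem.* Take a game policy that earns $W'$ from an arbitrary starting state. Open its marked requests and simulate the rest. Suppose statements 1 and 2 hold, and compare the true history $h$ with $\hat h$, one grade at a time.

If the store for the grade is not full, Definition 1(a) holds.

If it is full, let $k$ be the number of prizes of that grade seen in this run. When $k>K$, choose $\ell$ with $K/2<2^{-\ell}k\le K$. Statement 1 gives $\hat n_i\ge k-2^{\ell+1}\delta K\ge(1-4\delta)k$. Also $\hat n_i\ge K>K_0$. Thus $\hat n_i\ge(1-4\delta)\max(k,K)$, and statement 2 gives Definition 1(b).

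Consequently $r_j(h)\ge r_j(\hat h)$ throughout. The new policy therefore earns at least

$$W=(1-6\delta)W'-\delta r^*.$$

In particular, $V(z,U)\le2v^*$ for all $z$ and $U$.

*The algorithm.* For each $s=2^ir^*$ with $1\le i\le\ell^*+1$, divide the rewards by $s$ and apply Theorem 5 with accuracy $\delta/4$. Keep the policy with the greatest unscaled reward $W'$. One choice has $2v^*\le s\le4v^*$, and so satisfies (G2). Hence $W'\ge(1-2\delta)v^*$ and $W\ge(1-9\delta)v^*$. ∎

## 4 Applications

Take $\delta\le\varepsilon/20$, of order $\varepsilon$. If $\max_j\Delta_j(\varnothing)\le0$, opening nothing is optimal. So assume $\mathrm{OPT}>0$.

### 4.1 Few prize values, and total wealth

*Proof of Theorem 2.* Make each prize value a grade, and take $K_0=0$. Either alternative in Definition 1 implies containment within the grade. Apply Theorem 6 and Lemma 5. ∎

*Proof of Theorem 3.* Let zero be a grade of its own. Divide the positive prizes into $O(1+\delta^{-1}\log\kappa)$ grades, each spanning a ratio of at most $1+\delta$.

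(a) Take $K_0=0$. Either alternative in Definition 1 makes the total of $h$ in that grade no greater than the total of $h'$. Since $\psi$ is concave, $\Delta_j$ is a nonincreasing function of the overall total. Theorem 6 and Lemma 5 apply.

(b) Replace each $X_j$ by the least member $X_j'$ of its grade, and apply Theorem 2. The resulting policy earns at least as much with the true prizes.

Moreover $X'_j\ge(1-\varepsilon)X_j$. A player who sees $X_j'$ can draw $X_j$ from its conditional law, and so imitate any policy for the prizes $(1-\varepsilon)X_j$. The rounded problem therefore has at least the optimum of that problem. ∎

### 4.2 Utilities satisfying Assumption 2

Here neither the number nor the range of prize values is restricted. The grades must come from the utility itself.

Let $t$ range over the positive prizes, and let $t^-$ be the preceding prize, or zero. For $k<n$, let $\mu_{t,k}$ be the increase in $f_k-f_{k+1}$ from $t^-$ to $t$. Let $\mu_{t,n}$ be the increase in $f_n$. These numbers are nonnegative. For histories of at most $n$ prizes, (1) becomes

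$$u(h)=\sum_{t,k}\mu_{t,k}\min(h(t),k). \tag{7}$$

Terms in (7) can be enormous beside $\mathrm{OPT}$. But an optimal policy seldom passes the kink of an enormous term.

**Lemma 6.** *The final history $h^*$ of an optimal policy satisfies*

$$\sum_{t,k}k\,\mu_{t,k}\,P(h^*(t)>k)\le\mathrm{OPT}.$$

*Proof.* Simulate each requested box independently with probability $p$. The expected net payoff is a polynomial in $p$, maximized on $[0,1]$ at zero. Its derivative there is nonpositive, so

$$E\sum_{j\in S}\big[u(h^*)-u(h^*-X_j)-c_j\big]\ge0 .$$

By (7), the utility differences sum to

$$\sum_{t,k}\mu_{t,k}\,h^*(t)\,1\{h^*(t)\le k\}=u(h^*)-\sum_{t,k}k\,\mu_{t,k}\,1\{h^*(t)>k\}.$$

Substitution proves the lemma. ∎

*Proof of Theorem 1.* Suppose first that we know $v\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Put $K_0=\lceil\delta^{-2}\ln(n/\delta)\rceil$.

Divide the ranks $1,\dots,n$ into $J=O(1+\delta^{-1}\log n)$ intervals, called *classes*. Class 0 consists of the ranks at most $K_0$. Every other class $b$ has a least member $k_b>K_0$, and its greatest member is at most $(1+\delta)k_b$.

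Give threshold $t$ the *mass* $\sum_{k\in b}k\mu_{t,k}$ in class $b$. Let $\theta_b$ be the least threshold at which the cumulative mass exceeds $Jv/\delta$, or $\infty$ if there is none. By Lemma 6,

$$P\big(h^*(\theta_b)\text{ exceeds every rank in class }b\big)\le\delta/J. \tag{8}$$

*Rounding below $\theta_b$.* Scan the thresholds below $\theta_b$ in increasing order. Select one whenever the mass since the last selection, including its own, exceeds $\delta v/(JK_0)$. Also select $\theta_b$, or the greatest prize if $\theta_b=\infty$. This makes at most $J^2K_0/\delta^2+1$ selections.

In each term of (7) with $k\in b$ and $t<\theta_b$, replace $h(t)$ by $h(t^+)$, where $t^+\ge t$ is the next selected threshold. Call the resulting utility $\tilde u$, and its net gains $\tilde\Delta_j$.

Such a term falls by $\mu_{t,k}$ times the number of the best $k$ prizes that lie in $[t,t^+)$. Intervals with different endpoints $t^+$ are disjoint. At most $\delta v/(JK_0)$ of mass moves to any one endpoint. The greatest rank in a class is at most $K_0$ times the least. Each class therefore loses at most $\delta v/J$, and so

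$$u-\delta v\le\tilde u\le u \tag{9}$$

on histories of at most $n$ prizes. The utility $\tilde u$ is nondecreasing and submodular, so Lemma 5 applies to it.

*Stopping above $\theta_b$.* Call $h$ *safe* if $h(\theta_0)\le K_0$ and $h(\theta_b)<k_b$ for every $b\ne0$. Define $r_j(h)=\tilde\Delta_j(h)^+$ for safe $h$, and $r_j(h)=0$ otherwise. This is a reward problem. We claim that its optimum is at least $(1-7\delta)\mathrm{OPT}$.

Follow an optimal policy for $u$, simulating each request with probability $3\delta$. By (9), with rewards $\tilde\Delta_j^+$ this earns at least $(1-3\delta)(1-2\delta)\mathrm{OPT}$.

For $b\ne0$, suppose the policy sees at most $(1+\delta)k_b$ prizes of value at least $\theta_b$. By Hoeffding's inequality, it actually opens $k_b$ of them with probability at most $e^{-4\delta^2k_b}\le\delta/n$. Together with (8), this shows that its true history becomes unsafe with probability at most $2\delta$.

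From that moment its expected further reward is at most $\mathrm{OPT}$. This is because rewards are nonincreasing in the history and $\tilde u\le u$. Forfeiting that reward loses at most $2\delta\,\mathrm{OPT}$, which proves the claim.

*The grades.* Let $T$ be the set of all selected thresholds. Cut $\mathcal X$ into intervals, beginning a new one at each member of $T$. The number $m$ of grades is polynomial in $\log n$ and $1/\delta$.

Let $h$ and $h'$ be as in Definition 1. Then $h(t)\le h'(t)$ for all $t\in T$. If $h'$ is unsafe there is nothing to prove, so suppose it is safe. Then $h$ is safe too.

The history $h'$ has at most $K_0$ prizes at or above $\theta_0$. So alternative (a) holds in those grades, and $h(t)\le h'(t)$ for every $t\ge\theta_0$. Now

$$\tilde\Delta_j(h)=\sum_{t,k}\tilde\mu_{t,k}\,P(X_j\ge t)\,1\{h(t)<k\}-c_j,$$

where the $\tilde\mu_{t,k}$ are the coefficients of $\tilde u$. Each nonzero term falls into one of two cases.

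- If $t\in T$ or $t\ge\theta_0$, then $h(t)\le h'(t)$.
- Otherwise $k$ lies in a class $b\ne0$ and $t>\theta_b$. Safety makes the indicator equal to one for both histories.

Thus $r_j(h)\ge r_j(h')$, and the problem is $(m,K_0)$-graded. Theorem 6, Lemma 5 and (9) give a policy with net payoff at least $(1-16\delta)\mathrm{OPT}$.

Finally, $\mathrm{OPT}$ lies between $\max_j\Delta_j(\varnothing)$ and $n$ times that number, so $O(\log n)$ guesses for $v$ suffice. For every guess, $\tilde u\le u$ and the reward problem is graded. The number $W$ from Theorem 6 is therefore always a valid lower bound on net payoff. Keep the policy for which it is greatest. ∎

## 5 Necessity of superpolynomial time

Hiding a good solution from an oracle is a familiar device; see [1] for its use with nonadditive search costs. A symmetric utility cannot recognize boxes, so here the solution is hidden in the quantiles of the prizes.

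*Proof of Theorem 4.* Fix $\tau<\min(\alpha,1)/10$, with $1/\tau$ an integer. Let $G$ be a large multiple of $1/\tau$, and let $A\ge G$. Put

$$s=\tau G,\qquad n_g=AG\,(128/\tau^2)^g\quad(1\le g\le G).$$

Notice that $\sum_{g'<g}n_{g'}\le\tau^2n_g/64$.

For each *group* $g$ and *option* $a\in\{1,\dots,A\}$ there are $n_g$ boxes. With $\ell_g=2A(G-g)$, such a box contains

$$x^+_{g,a}=\ell_g+A+a\ \text{ with probability }\tau/8,\qquad x^-_{g,a}=\ell_g+A+1-a\ \text{ otherwise}.$$

Call $h$ *overfull* if $h(\ell_g+1)>2n_g$ for some $g$. Say that $h$ *shows* $(g,a)$ if

$$h(x^+_{g,a})\ge\tau^2n_g/32\quad\text{and}\quad h(x^-_{g,a})\ge\tau n_g/2 .$$

Choose secret options $a_1^*,\dots,a_G^*$ independently and uniformly. Among the histories that are not overfull, define two sets:

- $D_0$ contains those showing pairs from fewer than $s$ groups.
- $D^*$ contains those in which any $s$ shown pairs from distinct groups all have the form $(g,a_g^*)$.

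Both sets are closed downwards under $\preceq$, and $D_0\subseteq D^*$. Any fixed history lies in $D^*\setminus D_0$ with probability at most $A^{-s}$.

*The utility.* Write $\Sigma h$ for the total of $h$, and put $\sigma_0=4AGn_G+2$. Let $F(\sigma)=AG\,2^\sigma$ for $\sigma\le\sigma_0$. Continue $F$ linearly beyond $\sigma_0$, with slope $\Lambda=F(\sigma_0)$. For $D=D_0$ or $D=D^*$, define

$$u_D(h)=\Lambda\,\Sigma h-\Pi(h),\qquad \Pi(h)=1\{h\notin D\}\,F(\Sigma h).$$

Members of $D$ have total at most $\sigma_0-2$. So raising one prize by one raises $\Pi$ by at most $\Lambda$, and $u_D$ is nondecreasing.

To see that $\Pi$ is supermodular, raise two prizes of $h$ by one each. If $h\notin D$, use the convexity of $F$. If the doubly raised history is in $D$, all four penalties vanish. In the remaining case use $F(\Sigma h+2)=2F(\Sigma h+1)$.

Capping prizes at $2AG$ and interpolating multilinearly now extends $u_D$ to a utility satisfying Assumption 1.

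Give a box $j$ in group $g$ the cost $\Lambda EX_j-1/n_g$. Let $S_g$ be the set opened in group $g$. Every policy has expected net payoff $EY$, where

$$Y=\sum_g|S_g|/n_g-\Pi(h).$$

Always $Y\le AG$, and $Y\le0$ if $h\notin D$.

*Knowing the secret.* Open the boxes $(g,a_g^*)$, group by group. Stop if the number of upper prizes in the current group reaches $\tau n_g/4$. By Chernoff's bound, this happens with probability at most $Ge^{-AG}$.

The history is never overfull. It fails the first condition for showing $(g,a)$ when $a>a_g^*$, and the second when $a<a_g^*$. So it stays in $D^*$, and $\mathrm{OPT}\ge G/2$ for the utility $u_{D^*}$.

*Not knowing it.* Run the algorithm with utility $u_{D_0}$. For each $(g,a)$, consider the first $\tau n_g/2$ boxes that it opens in group $g$ with option at least $a$, if there are that many. They contain fewer than $\tau^2n_g/32$ upper prizes with probability at most $e^{-AG}$.

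Suppose none of these $AG$ events occurs. Then every group with $|S_g|\ge\tau n_g$ shows the median option of $S_g$. Hence $Y\le2s+\tau G=3\tau G$.

Now suppose the algorithm makes at most $q$ oracle calls, before or during the search, where $q+1\le\tau A^{s-1}$. The run just described is independent of the secret. Unless one of its queries or its final history lies in $D^*\setminus D_0$, the run and the value of $Y$ are the same with $u_{D^*}$. Averaged over secrets, its net payoff is therefore at most

$$3\tau G+AG\big[(q+1)A^{-s}+AGe^{-AG}\big]\le5\tau G$$

for large $G$. For some secret this is less than $\alpha\,\mathrm{OPT}$.

Take $A=G$. Then $n=2^{\Theta(G)}$ and $|\mathcal X|=2G^2\le(\log_2n)^2$, and the bound on calls is $n^{\Omega(\log\log n)}$. Taking $A=2^G$ gives $n^{\Omega(\log n)}$. In both cases all data have length polynomial in $n$. ∎

## 6 Conclusions

Olszewski and Weber found Assumption 2 necessary for their rule to be optimal, but far from sufficient. Together with Assumption 1, it is sufficient for a nearly optimal policy to be computable in quasi-polynomial time. It can be dropped when there are only polylogarithmically many prize values. In that case superpolynomial time is unavoidable in the oracle model.

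Two questions remain open. We have not obtained a polynomial-time scheme under Assumption 2, and Theorem 4 does not exclude one. Nor have we obtained an $\varepsilon$-optimal policy in quasi-polynomial time under Assumption 1 alone, with unrestricted prizes. Theorem 3(b) falls short of that because it shrinks the prizes in the benchmark and depends on their range. The exponents in all our running times are large, so the results concern what is computable and are not yet practical procedures.

## Appendix: Proof of Lemma 4

We combine the enumeration of small samples, as in [7], with repeated merging and reduction, as in [8]. All weights refer to state $z$.

Boxes of weight zero may be omitted, by (4). Call a box *small* if $0<w_j\le\sigma^2/3$. A set of weight at most one contains at most $3/\sigma^2$ heavier boxes, and we enumerate every possibility for these.

It remains to approximate each set $A$ of small boxes with $w(A)\le1$ by another such set $A'$. The required bound on $\sum_{j\in A\triangle A'}w_j^2$ is then automatic.

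Put

$$\beta=\frac{\gamma}{12(1+\lceil\log_2n\rceil)},\qquad M=\lceil(\Gamma/\beta)^2\rceil,\qquad \zeta=\frac{\gamma}{48dn}.$$

A *fingerprint* is a vector

$$\frac WM\sum_{s=1}^M\frac{1_{\{j_s\}}}{w_{j_s}},$$

where the $j_s$ are small boxes and $W\in[0,1]$ is a multiple of $\zeta$. Its weight is $W$. There are at most $(1+1/\zeta)n^M$ fingerprints.

*Existence.* Let $x\ge0$ be supported on small boxes, with weight $W=w\cdot x\in(0,1]$. Draw $M$ independent indices, choosing $j$ with probability $w_jx_j/W$. By Lemma 2, the displayed vector has expected distance at most $\beta W$ from $x$. By (4), rounding $W$ down to a multiple of $\zeta$ adds at most $6d\zeta$.

So some fingerprint of weight at most $W$, supported within the support of $x$, lies within $\beta W+6d\zeta$ of $x$.

*Computation.* Suppose also that $x$ has at most $2M$ nonzero coordinates. Only those coordinates of $\mathcal G$ and $\mathcal C_H$ matter. Restriction to them commutes with $\vee$ and with convex hulls, and so does division of coordinate $j$ by $w_j$.

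Carry out the recursion for $\mathcal C_H$ in these scaled coordinates, on a grid of mesh $\iota=\beta/(2H+4)$. Replace each convex hull by the grid points within $\iota$ of it in the maximum norm. There are $(O(d/\iota))^{2M}$ points to test, each by a linear program.

Neither $\vee$ nor taking convex hulls increases Hausdorff distance in the maximum norm. We thus obtain $\mathcal G$ to within $\iota$, and $\mathcal C_H$ to within $(H+1)\iota$. This determines the distance from $x$ to each eligible fingerprint to within $2W(H+2)\iota=\beta W$.

Let $\mathsf F(x)$ be the eligible fingerprint of least computed distance, breaking ties in a fixed way, and let $\mathsf F(0)=0$. Then

$$\|x-\mathsf F(x)\|\le3\beta\,w\cdot x+6d\zeta,\qquad w\cdot\mathsf F(x)\le w\cdot x .$$

*Merging.* Place the small boxes of $U$ at the leaves of a balanced binary tree. Given a set $A$ of weight at most one, assign $\mathsf F(1_{A\cap\{j\}})$ to leaf $j$. To an internal node assign $\mathsf F$ of the sum of its children's vectors.

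The weights at any one depth total at most one, and there are fewer than $2n$ nodes. The distance from $1_A$ to the fingerprint at the root is therefore at most

$$3\beta(1+\lceil\log_2n\rceil)+12dn\zeta=\gamma/2 .$$

At each node, keep a lightest set for each fingerprint that arises from a set of weight at most one. A node's fingerprint depends only on those of its children, and weights add. So its table can be computed by combining all pairs of entries from their tables.

Two sets with the same root fingerprint are within $\gamma$ of each other. Take the sets kept at the root, join them with the enumerated sets of heavier boxes, and add $\varnothing$ and all singletons. This is the required family. Since $M$, $1/\iota$ and $1/\sigma$ are polynomial in $L$, $d$, $\log(n|\Omega|)$ and $1/\gamma$, the running time is as stated. ∎
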